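\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\hh}{{\mathsf{H}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\gs}{\gamma^{\star}}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SINR}{SINR}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Blk}{BlkDiag}

\begin{document}
\title{Robust Adaptive Beamforming with Any Number of Signal Modes and Beams: Minimax Equivalence and Single-Loading Solution}
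\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Zhou, Pu, and Palomar showed that worst-case and reconstruction-based robust beamforming are equivalent for one steering vector and one beam. They also reduced the common problem to a scalar equation and decided when its solution exists and is unique. We extend both theorems to an $N\times L$ steering matrix in a matrix ellipsoid and to any number $K\le L$ of beams, with the signal-to-interference-plus-noise ratio (SINR) of the weakest output eigenchannel as the criterion. In general both formulations are then nonconvex. We prove that their values are still equal, using the Li--Sze theorem on higher-rank numerical ranges. The common value is the supremum of the $K$th eigenvalue of an explicit $L\times L$ matrix that depends on one scalar, so a single loading level is optimal for all the beams together. We describe every optimal solution and give necessary and sufficient conditions for existence and uniqueness, allowing the covariance and the uncertainty matrix to be singular at the same time. A globally convergent bisection costs $\mathcal O(N^3)$ per step. For the original reconstruction-based beamformer on a uniform linear array, we remove the cubic diagonalization and obtain $\mathcal O(N\log^2N)$ per step. The equivalence also extends to array errors that distort the signal and the interference jointly.
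\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} minimum variance beamformer \cite{capon} can suppress the signal it is meant to receive when its model of the array response is slightly wrong. Diagonal loading was an early defense \cite{cox}. Worst-case design later explained it: if the steering vector lies in an ellipsoid, the optimal robust beamformer is a loaded one, and the ellipsoid determines the loading \cite{vgl,lsw,lb}. Gu and Leshem \cite{gl} took another route. They reconstruct the interference-plus-noise covariance, estimate the steering vector, and use the ordinary beamformer for that estimate.

Convex duality links the two routes. Kim et al.\ \cite{kim} proved a minimax theorem for a point source under compact convex uncertainty. Huang et al.\ \cite{hhvl} recently studied the maximin--minimax equivalence for one beam and a general-rank signal, under weaker regularity conditions. The work closest to ours is that of Zhao, Zhou, Pu, and Palomar \cite{zhao}. Their Theorem 1 identifies the beamformer of \cite{gl} with a worst-case beamformer. Their Theorem 2 solves the worst-case problem up to one scalar equation and characterizes existence and uniqueness. Both theorems concern one steering vector and one beam.

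A scattered source or a multi-antenna transmitter has several spatial modes, and a receiver that keeps several of them needs several beams. For a single beam, general-rank models were introduced in \cite{sglw,cg}, and the resulting nonconvex problem was treated by successive convex approximation in \cite{kv,hv}. Robust multi-output receivers were designed by convex programming in \cite{rong}. Worst-case singular values of a channel matrix are known when the noise and the uncertainty are both isotropic \cite{lc}. Adaptive beamforming, however, is needed because the interference is not isotropic. We know of no exact solution or minimax theorem for the multi-beam problem studied here with general signal rank and covariance.

This paper contributes the following.
\begin{itemize}
\item For all $1\le K\le L\le N$, the best worst-case SINR of $K$ beams equals the optimal SINR for a least favorable steering matrix (Theorem \ref{thm:eq}). This extends \cite[Thm.~1]{zhao} to a pair of nonconvex problems.
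\item We solve the problem with a single loading level, describe all its solutions, and characterize existence and uniqueness (Theorem \ref{thm:cf}). This contains \cite[Thm.~2]{zhao}. Even for $K=L=1$, it weakens the rank hypotheses of that theorem, and Corollary \ref{cor:icmr} lowers its cost on the reconstruction-based instance.
\item We extend the equivalence to errors that also perturb the interference (Theorem \ref{thm:joint}). The least favorable object is then a pair of covariance matrices.
\end{itemize}

Our main external tool is the theorem of Li and Sze \cite{ls} on the higher-rank numerical range of \cite{ckz}. Eliminating a norm-bounded perturbation by the S-lemma \cite{pt} is standard in robust optimization \cite{el}. That technique certifies a given beamformer. For $K<L$ it does not supply one perturbation that defeats all beamformers, which is the step where we use \cite{ls}. One-parameter formulas of a similar shape are known for real perturbation values \cite{brq}.

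Section \ref{sec:model} states the two problems, and Section \ref{sec:eq} connects them. Section \ref{sec:cf} gives the solution, which Section \ref{sec:insight} interprets through examples. Section \ref{sec:joint} treats joint mismatch, and Section \ref{sec:end} concludes. The proofs are in the appendices.

Vectors and matrices are complex and set in boldface. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and a contraction is a matrix of norm at most one. For a Hermitian matrix or form, $\eig_K$ is the $K$th largest eigenvalue, $n_+$ is the number of positive eigenvalues, and $\sig$ is the number of positive minus the number of negative eigenvalues.

\section{Signal Model and Existing Approaches}\label{sec:model}

An array of $N$ sensors receives $\m H\m s$ plus interference and noise. Here $\m H\in\CC^{N\times L}$ is the steering matrix and $\m s$ has identity covariance. Let $\m R\succeq\m 0$ be the interference-plus-noise covariance, or the estimate that replaces it. The receiver forms $K$ linearly independent beams, with $1\le K\le L\le N$. We call their span $\cS\subset\CC^N$ a \emph{beamspace} and put
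\begin{equation}
\SINR(\cS,\m H)=\inf_{\m 0\ne\m w\in\cS}\frac{\|\m H^\hh\m w\|^2}{\m w^\hh\m R\m w},
\end{equation}
where $0/0=0$ and $c/0=\infty$ for $c>0$. If $\m R\succ\m 0$, this is the SINR of the weakest of the $K$ eigenchannels at the output.

\subsection{Worst-Case Formulations}

Let $\m C$ be the nominal steering matrix and $\m A\in\CC^{M\times N}$. Let $\m E=\varepsilon^2\bm\Sigma$, with $\varepsilon>0$ and $\bm\Sigma\succ\m 0$ of order $L$, and write $\m B=\m E^{1/2}$ and $\m G=\m A^\hh\m A$. The uncertainty set is the matrix ellipsoid
\begin{equation}\label{eq:U}
\cU=\{\m C+\m A^\hh\bDe:\bDe^\hh\bDe\preceq\m E\}
=\{\m C+\m A^\hh\bTh^\hh\m B:\|\bTh\|\le1\}.
\end{equation}
The worst-case problem is
\begin{equation}\label{eq:WC}
\underset{\dim\cS=K}{\mathsf{maximize}}\quad
g(\cS)\triangleq\inf_{\m H\in\cU}\SINR(\cS,\m H).
\end{equation}
Our only assumption on the ranks of $\m R$ and $\m A$ is
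\begin{equation}\label{eq:ass}
\m R+\m G\succ\m 0 .
\end{equation}

For $K=L=1$, $\m C=\m a$, and $\m E=\varepsilon^2$, the worst-case gain of $\m w$ is $\max\{0,|\m w^\hh\m a|-\varepsilon\|\m A\m w\|\}$. Normalizing this gain and the phase turns \eqref{eq:WC} into the problem of \cite{zhao},
\begin{equation}\label{eq:scalar}
\mathsf{minimize}\quad\m w^\hh\m R\m w\qquad
\mathsf{subject\ to}\quad\m w^\hh\m a\ge\varepsilon\|\m A\m w\|+1,\quad
\mathrm{Im}[\m w^\hh\m a]=0 .
\end{equation}
The two optimal values are reciprocal. When they are finite and positive, the solutions of \eqref{eq:scalar} correspond one to one to the optimal lines of \eqref{eq:WC}. In \cite{zhao} it is assumed that $\m G\succ\m 0$ or $\m R\succ\m 0$, and either condition implies \eqref{eq:ass}. For $K=1$, $\m A=\m I$, and $\bm\Sigma=\m I$, problem \eqref{eq:WC} is that of \cite{cg,kv}.

\subsection{Reconstruction-Based Formulations}

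The other approach first selects a least favorable steering matrix,
\begin{equation}\label{eq:EST}
\underset{\m H\in\cU}{\mathsf{minimize}}\quad
s(\m H)\triangleq\sup_{\dim\cS=K}\SINR(\cS,\m H),
\end{equation}
and then treats it as exact. If $\m R\succ\m 0$, the Courant--Fischer theorem gives $s(\m H)=\eig_K(\m H^\hh\m R^{-1}\m H)$. This function is not convex when $K>1$.

Let $\m R\succ\m 0$ be a reconstructed covariance and let $\m C_0$ be a presumed steering matrix of rank $L<N$. The matrix version of the constraint set of \cite{gl} is
\begin{equation}\label{eq:rec}
\cU_{\rm rec}=\{\m H:\ \m C_0^\hh(\m H-\m C_0)=\m 0,\ \
\m H^\hh\m R\m H\preceq\m C_0^\hh\m R\m C_0\}.
\end{equation}
With this set and $K=L=1$, problem \eqref{eq:EST} is the steering vector estimation problem of \cite{gl}.

\subsection{Solution Methods and Their Cost}

Problem \eqref{eq:scalar} is solved in \cite{lb,zhao} by an $\mathcal O(N^3)$ eigendecomposition followed by scalar root finding. Both derivations use the sufficiency of the Karush--Kuhn--Tucker conditions, which is unavailable for \eqref{eq:WC}. Like those papers, we work in exact arithmetic and count a matrix eigendecomposition of order $n$ as $\mathcal O(n^3)$ operations. We count a Schur decomposition in the same way, and take $M=\mathcal O(N)$ in cost statements.

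\section{Connection Between the Two Formulations}\label{sec:eq}

For $t>0$, the reciprocal of the loading level, define
\begin{equation}\label{eq:Phi}
\m X(t)=(\m R+\m G/t)^{-1}\m C,\qquad
\bPhi(t)=\m C^\hh\m X(t)-t\m E,\qquad
\phi(t)=\eig_K\bPhi(t).
\end{equation}
Put $\gs=\sup_{t>0}\phi(t)$. Since $\bPhi(t)\succeq-t\m E$, we have $\gs\in[0,\infty]$. We show in three steps that both problems have the value $\gs$. The first step attaches a guarantee to every loading level.

\begin{lem}[Subspace Alignment]\label{lem:align}
Suppose $\phi(t)>0$, and let $\cV_t$ be spanned by $K$ orthonormal leading eigenvectors of $\bPhi(t)$. Then $\cS_t=\m X(t)\cV_t$ has dimension $K$, and $g(\cS_t)\ge\phi(t)$.
\end{lem}
\begin{IEEEproof}Appendix \ref{app:lemmas}.\end{IEEEproof}

The second step expresses $\phi$ through two Hermitian forms on $\CC^N\times\CC^L$,
\begin{equation}\label{eq:forms}
F_\gamma(\m w,\m z)=\|\m C^\hh\m w+\m B^\hh\m z\|^2-\gamma\,\m w^\hh\m R\m w,\qquad
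Q(\m w,\m z)=\|\m z\|^2-\|\m A\m w\|^2 .
\end{equation}
We have $Q(\m w,\m z)\le0$ exactly when $\m z=\bTh\m A\m w$ for some contraction $\bTh$. In that case $\m C^\hh\m w+\m B^\hh\m z=\m H^\hh\m w$ for the corresponding $\m H\in\cU$.

\begin{lem}\label{lem:inertia}
For $\gamma,t>0$ let $\m P_{\gamma,t}=\m C(\gamma\m I+t\m E)^{-1}\m C^\hh-\m R-\m G/t$. Then
\begin{equation}\label{eq:schur}
\min_{\m z}\,\big[F_\gamma+(\gamma/t)Q\big](\m w,\m z)=\gamma\,\m w^\hh\m P_{\gamma,t}\m w .
\end{equation}
The form $F_\gamma+(\gamma/t)Q$ and the matrices $\m P_{\gamma,t}$ and $\bPhi(t)-\gamma\m I$ have the same nullity, and
\begin{equation}\label{eq:inertia}
n_+\big(F_\gamma+(\gamma/t)Q\big)-L=n_+(\m P_{\gamma,t})=n_+\big(\bPhi(t)-\gamma\m I\big).
\end{equation}
\end{lem}
\begin{IEEEproof}Appendix \ref{app:lemmas}.\end{IEEEproof}

The third step is an S-lemma for subspaces, which we deduce from \cite{ls}.

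\begin{lem}\label{lem:sub}
Let $\m F_1,\m F_2$ be Hermitian of order $n$, and let $1\le d\le n$. If $\m F_1+\mu\m F_2$ has at least $d$ nonpositive eigenvalues for every $\mu>0$, then both are negative semidefinite on a common subspace of dimension $d$.
\end{lem}
\begin{IEEEproof}Appendix \ref{app:lemmas}.\end{IEEEproof}

Applied to \eqref{eq:forms} with $d=N-K+1$, this lemma produces a single mismatch that holds the SINR down on a subspace large enough to meet every beamspace.

\begin{thm}\label{thm:eq}
Under \eqref{eq:ass}, for all $1\le K\le L\le N$,
\begin{equation}\label{eq:main}
\sup_{\dim\cS=K}\ \inf_{\m H\in\cU}\SINR(\cS,\m H)
=\min_{\m H\in\cU}\ \sup_{\dim\cS=K}\SINR(\cS,\m H)
=\sup_{t>0}\ \eig_K\!\big(\m C^\hh(\m R+\m G/t)^{-1}\m C-t\m E\big).
\end{equation}
If $\cS^\star$ solves \eqref{eq:WC} and $\m H^\star$ solves \eqref{eq:EST}, then $\cS^\star$ maximizes $\SINR(\cdot,\m H^\star)$.
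\end{thm}
\begin{IEEEproof}Appendix \ref{app:eq}.\end{IEEEproof}

Thus a receiver that is told the mismatch before it chooses its beams has no better guarantee than one that is not. For $K=L=1$ and $\m R\succ\m 0$, the only maximizer for a nonzero steering vector $\m h^\star$ is the line through $\m R^{-1}\m h^\star$. The next result therefore recovers \cite[Thm.~1]{zhao}. Its change of variables is the matrix form of \cite[Lemma~1]{zhao}.

\begin{cor}\label{cor:icmr}
Let the columns of $\m U$ be a basis of $\ker\m C_0^\hh$. Put $\m A=(\m U^\hh\m R\m U)^{-1/2}\m U^\hh$ and $\bm\Gamma=\m A\m R\m C_0$, and assume that $\bm\Gamma$ has full column rank. Then $\cU_{\rm rec}$ is the set \eqref{eq:U} with $\m C=\m C_0-\m A^\hh\bm\Gamma$ and $\m E=\bm\Gamma^\hh\bm\Gamma$, so Theorem \ref{thm:eq} applies to it. With
\[
\m Z(t)=(\m I+t\m R^2)^{-1}\m C_0,\qquad
\bm\Psi(t)=\big(\m C_0^\hh\m R\m Z(t)\big)^{-1}\m C_0^\hh\m C_0,
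\]
we have
\begin{equation}\label{eq:icmr}
\m X=\m Z\bm\Psi,\qquad
\bPhi=\m C_0^\hh\m C_0\bm\Psi-t\,\m C_0^\hh\m R\m C_0,\qquad
\bPhi'=\m X^\hh\m R^3\m X-\m C_0^\hh\m R\m C_0 .
\end{equation}
If $\m R$ is Toeplitz, these matrices can be evaluated at any $t>0$ in $\mathcal O(LN\log^2N+NL^2)$ operations, without preprocessing.
\end{cor}
\begin{IEEEproof}Appendix \ref{app:icmr}.\end{IEEEproof}

For $L=1$, the rank condition on $\bm\Gamma$ is the condition $\varepsilon>0$ of \cite{zhao}. Formula \eqref{eq:icmr} then says that the beamformer of \cite{gl} is diagonal loading of $\m R^2$.

\begin{rem}
Convexity of $\cU$ does not explain Theorem \ref{thm:eq}. Suppose $\bTh$ is confined to the unit Frobenius ball instead. For each $\m w$ the set of vectors $\bTh\m A\m w$ is unchanged, so \eqref{eq:WC} and its solution are unchanged. The equivalence can fail, however. Take $\m R=\m A=\m C=\bm\Sigma=\m I_2$, $K=1$, and $\varepsilon<1$. The value of \eqref{eq:WC} is $(1-\varepsilon)^2$, whereas every admissible $\m H$ now has $s(\m H)\ge\|\m H\|_F^2/2\ge(1-\varepsilon/\sqrt2)^2$.
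\end{rem}

\section{The Single-Loading Solution}\label{sec:cf}

\subsection{Diagonalization Transform}

This stage follows \cite{zhao}. Let $r=\rank\m A$. Whiten $\m R+\m G$, diagonalize the whitened $\m G$ by a unitary matrix, and rescale the columns. The result is an invertible $\m T$ with
\[
\m T^\hh\m G\m T=\Blk(\m I_r,\m 0),\qquad
\m T^\hh\m R\m T=\Diag(\lambda_1,\dots,\lambda_r,1,\dots,1),\qquad\lambda_n\ge0 .
\]
Let $\m b_n^\hh$ be the $n$th row of $\m T^\hh\m C$. Put $d_n(t)=t/(1+\lambda_nt)$ for $n\le r$ and $d_n(t)=1$ for $n>r$. Then
\begin{equation}\label{eq:diag}
\m X(t)=\m T\Diag(\m d(t))\m T^\hh\m C,\qquad
\bPhi(t)=\sum_{n=1}^Nd_n(t)\m b_n\m b_n^\hh-t\m E .
\end{equation}
These formulas extend $\m X$, $\bPhi$, and $\phi$ continuously to $t=0$, where Lemma \ref{lem:align} still holds. They also show that $\m X_\infty=\lim_{t\to\infty}\m X(t)/t$ exists. Define
\[
\m D_0=\sum_{n\le r,\ \lambda_n=0}\m b_n\m b_n^\hh,\qquad
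\m D_r=\sum_{n\le r}\m b_n\m b_n^\hh,\qquad
\m D_+=\bPhi(0)+\sum_{n\le r,\ \lambda_n>0}\m b_n\m b_n^\hh/\lambda_n .
\]
Let $\rho=\rank\bPhi(0)$. If $\rho<K$, let the columns of $\m Y_0$ be a basis of $\ker\bPhi(0)$ with $\m Y_0^\hh\bm\Sigma\m Y_0=\m I$. Two thresholds, independent of $\varepsilon$, govern the solution:
\begin{equation}
\tau_0=\eig_K\big(\bm\Sigma^{-1/2}\m D_0\bm\Sigma^{-1/2}\big),\qquad
\tau=\begin{cases}\eig_{K-\rho}\big(\m Y_0^\hh\m D_r\m Y_0\big)&\rho<K,\\ \infty&\rho\ge K.\end{cases}
\end{equation}

\subsection{Optimality Certificates}

Put $\cW_t=\CC^N$ for $t>0$. For $t=0$ put $\cW_0=\ker\m A$ and $\m P_{\gamma,0}=\m C\m C^\hh/\gamma-\m R$. We say that $t\ge0$ \emph{certifies} $\cS$ at level $\gamma$ if $\cS\subset\cW_t$ and $\m P_{\gamma,t}$ is positive semidefinite on $\cS$. This condition takes the place of the Karush--Kuhn--Tucker system.

\begin{lem}\label{lem:cert}
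Let $0<\gamma<\infty$ and $\dim\cS=K$. If some $t\ge0$ certifies $\cS$ at level $\gamma$, then $g(\cS)\ge\gamma$. Conversely, such a $t$ exists whenever $\gamma\le g(\cS)<\infty$.
\end{lem}
\begin{IEEEproof}Appendix \ref{app:cf}.\end{IEEEproof}

\subsection{Closed-Form Result}

\begin{thm}\label{thm:cf}
Under \eqref{eq:ass} we have $\tau_0\le\tau$, and exactly one of the following cases holds.
\begin{enumerate}
\item[(i)] $\varepsilon^2<\tau_0$. Then $\gs=\infty$. It is attained by $\m X_\infty\cV$, where $\cV$ is spanned by $K$ orthonormal leading eigenvectors of $\m D_0-\m E$.
\item[(ii)] $\tau_0<\varepsilon^2<\tau$. Then $0<\gs<\infty$, the function $\phi$ has a maximizer in $[0,\infty)$, and \eqref{eq:WC} has a solution.
\item[(iii)] $\varepsilon^2=\tau_0<\tau$. Then $0<\gs<\infty$, and \eqref{eq:WC} has a solution if and only if $\phi$ has a maximizer in $[0,\infty)$.
\item[(iv)] $\varepsilon^2\ge\tau$. Then $\gs=0$, and $\cU$ contains a matrix of rank less than $K$.
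\end{enumerate}
In cases (ii) and (iii), each maximizer $t^\star$ of $\phi$ gives the optimal beamspace
\begin{equation}
\cS^\star=\m T\Diag(\m d(t^\star))\m T^\hh\m C\,\cV_{t^\star}.
\end{equation}
In these cases the optimal beamspaces are exactly those certified at level $\gs$ by a maximizer of $\phi$. There is exactly one if and only if $\phi$ has a unique maximizer $t^\star$ and one of the following holds:
\begin{itemize}
\item $\gs$ is the largest eigenvalue of $\bPhi(t^\star)$ and has multiplicity exactly $K$;
\item $\dim\cW_{t^\star}=K$.
\end{itemize}
\end{thm}
\begin{IEEEproof}Appendix \ref{app:cf}.\end{IEEEproof}

As in \cite{zhao}, the solution is explicit up to one scalar. For $K<L$ the function $\phi$ can have several peaks, so we bisect on its value. This level-set idea goes back to Byers \cite{byers}. We combine it with the sign characteristic of a Hermitian pencil \cite{glr} to test all $t$ at once.

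\begin{prop}\label{prop:cost}
The transform and the thresholds cost $\mathcal O(N^3)$ operations.
\begin{enumerate}
\item[(a)] If $K=L$, then $\phi$ is concave. For a unit eigenvector $\m v$ of $\bPhi(t)$ with eigenvalue $\phi(t)$, the number
\begin{equation}\label{eq:secular}
\m v^\hh\bPhi'(t)\m v=\sum_{n\le r}\frac{|\m b_n^\hh\m v|^2}{(1+\lambda_nt)^2}-\m v^\hh\m E\m v
\end{equation}
is a supergradient of $\phi$ at $t$. Bisection on its sign costs $\mathcal O(NL^2)$ per step.
\item[(b)] Let $K$ be arbitrary, and suppose $\gamma>0$ is not an eigenvalue of $\bPhi(1)$. In $\mathcal O(N^3)$ operations one can either find $t$ with $\phi(t)>\gamma$ or conclude that $\gs\le\gamma$. In cases (ii) and (iii), a beamspace with $g(\cS)\ge\gs-\delta$ is therefore found in $\mathcal O\big(N^3\log(2+\|\m D_+\|/\delta)\big)$ operations.
\end{enumerate}
\end{prop}
\begin{IEEEproof}Appendix \ref{app:cost}.\end{IEEEproof}

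\begin{rem}
For a uniform linear array, the reconstructed covariance of \cite{gl} is Toeplitz. The bisection in (a) can then be run from \eqref{eq:icmr}, with no diagonalization. For $L=1$ it solves the same scalar equation as \cite{zhao}, at $\mathcal O(N\log^2N)$ per step and without the $\mathcal O(N^3)$ setup. Neither count includes the formation of $\m R$ from the snapshots.
\end{rem}

\section{Insight into the Solution}\label{sec:insight}

\subsection{Existence Study}

Take $K=L=1$ and $\bm\Sigma=1$, and write $\tau_r$ for the scalar $\m D_r$. Setting \eqref{eq:secular} to zero gives the equation $f(k)=\varepsilon^2$ of \cite{zhao}, with $k=2/t$. The derivative $\phi'$ is nonincreasing and runs from $\tau_r-\varepsilon^2$ to $\tau_0-\varepsilon^2$. The five cases of \cite[Thm.~2]{zhao} correspond, in order, to $\gs=\infty$, a maximizer $t^\star>0$, the maximizer $t^\star=0$ with $\gs>0$, the value $\gs=0$, and a bounded strictly increasing $\phi$.

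For every $K$ and $L$, Theorem \ref{thm:cf} shows that a positive optimal SINR can fail to be attained at only one radius, $\varepsilon^2=\tau_0$. It does fail in \cite[Example~1]{zhao}. The next example shows that it need not.

\begin{example}\label{ex:ray}
Let $K=L=1$, $\m R=\Diag(0,1)$, $\m A=[1,0]$, $\m a=[1,1]^{\mathsf T}$, and $\m E=1$. Both $\m R$ and $\m G$ are singular, and $\varepsilon^2=\tau_0=1$. Here $\phi\equiv1$, and the solutions of \eqref{eq:scalar} are $\m w=[t,1]^{\mathsf T}$ for $t\ge0$. The optimal value is $1$.
\end{example}

\subsection{Uniqueness Discussion}

Under the rank hypotheses of \cite{zhao}, an attained positive optimal value in \eqref{eq:scalar} implies uniqueness. Example \ref{ex:ray} shows that this rule does not extend to \eqref{eq:ass}. With several signal modes, uniqueness can fail even for $\m R\succ\m 0$.

\begin{example}
Let $\m R=\Diag(1,9)$, $\m C=\Diag(2,4)$, and $\m A=\m E=\m I_2$. Then
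\[
\bPhi(t)=\Diag\Big(\frac{4t}{1+t}-t,\ \frac{16t}{1+9t}-t\Big).
\]
Both entries have maximum $1$, at $t=1$ and $t=1/3$ respectively. For $K=1$ there are two maximizers, and the optimal beamspaces are the two coordinate axes. For $K=2$ the maximum is at the crossing $t^\star=3/5$, where $\gs=9/10$. This value is reached at $\m w=[\sqrt{13},\sqrt3]^{\mathsf T}/4$, for which $(\|\m C^\hh\m w\|-1)^2/\m w^\hh\m R\m w=(3/2)^2/(5/2)$. Every diagonal mismatch gives $s(\m H)\ge1$. So the least favorable mismatch mixes the modes, and even diagonal data do not split into scalar problems.
\end{example}

\section{Joint Signal and Interference Mismatch}\label{sec:joint}

An array error distorts the interferers as well as the signal. Let $\m R\succ\m 0$ now be the unperturbed part of the covariance, and let $\m J\in\CC^{N\times L'}$ be the nominal interference steering matrix. For arbitrary $\m B\in\CC^{\ell\times L}$ and $\m B_i\in\CC^{\ell\times L'}$, a common $\bTh\in\CC^{\ell\times M}$ produces
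\[
\m H_{\bTh}=\m C+\m A^\hh\bTh^\hh\m B,\qquad
\m J_{\bTh}=\m J+\m A^\hh\bTh^\hh\m B_i .
\]
For example, $\m A=\m I$, $\m B=\varepsilon\m C$, and $\m B_i=\varepsilon\m J$ describe an unknown coupling matrix $\m I+\varepsilon\bTh^\hh$ acting on all incoming waves.

With the forms \eqref{eq:forms} now on $\CC^N\times\CC^\ell$, put $\tilde F_\gamma=F_\gamma-\gamma\|\m J^\hh\m w+\m B_i^\hh\m z\|^2$. Let $\nu_\gamma$ be the smallest eigenvalue of $\m B\m B^\hh-\gamma\m B_i\m B_i^\hh$. Call $\gamma>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
n_+(\tilde F_\gamma+\mu Q)\ge\ell+K\quad\text{for some }\mu>\max\{0,-\nu_\gamma\}.
\end{equation}
Let $\gamma^\circ$ be the supremum of the admissible levels, or $0$ if there is none. Finally, let $\mathcal C$ be the set of covariance pairs
\[
(\m R_s,\m R_{i+n})=\big(\mathbb E[\m H_{\bTh}\m H_{\bTh}^\hh],\ \m R+\mathbb E[\m J_{\bTh}\m J_{\bTh}^\hh]\big)
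\]
generated by random matrices $\bTh$ with $\mathbb E[\bTh^\hh\bTh]\preceq\m I$.

\begin{thm}\label{thm:joint}
In this model,
\begin{equation}\label{eq:joint}
\sup_{\dim\cS=K}\ \inf_{\|\bTh\|\le1}\ \inf_{\m 0\ne\m w\in\cS}
\frac{\|\m H_{\bTh}^\hh\m w\|^2}{\m w^\hh\m R\m w+\|\m J_{\bTh}^\hh\m w\|^2}
=\gamma^\circ
=\inf_{\mathcal C}\ \eig_K\big(\m R_{i+n}^{-1/2}\m R_s\m R_{i+n}^{-1/2}\big).
\end{equation}
If $\gamma$ and $\mu$ satisfy \eqref{eq:adm}, then $K$ orthonormal leading eigenvectors of the form $\m w\mapsto\min_{\m z}(\tilde F_\gamma+\mu Q)$ span a beamspace with worst-case SINR at least $\gamma$.
\end{thm}
\begin{IEEEproof}Appendix \ref{app:joint}.\end{IEEEproof}

When $\m A$ has full column rank, $Q$ is nonsingular, and so is $\tilde F_\gamma+\mu Q$ for large $\mu$. The pencil computation of Appendix \ref{app:cost} then tests \eqref{eq:adm} in $\mathcal O((N+\ell)^3)$ operations.

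\section{Conclusion}\label{sec:end}

The equivalence of worst-case and reconstruction-based beamforming holds for every number of signal modes and beams, although convexity does not. One loading level remains optimal, and existence and uniqueness can be read from a scalar eigenvalue function. The results concern the weakest output eigenchannel and a single norm-bounded error block. They make no claim about sum rate or about several independent error blocks. The costs are exact-arithmetic counts, and we have not studied floating-point behavior.

\appendices

\section{Proofs of Lemmas \ref{lem:align}, \ref{lem:inertia}, and \ref{lem:sub}}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:align}]
Let $t>0$, $\m v\in\CC^L$, $\m x=\m X(t)\m v$, and $\m H=\m C+\m A^\hh\bDe\in\cU$. Then
\[
\m x^\hh\m C\m v=\m x^\hh\m R\m x+\|\m A\m x\|^2/t=\m v^\hh\m C^\hh\m X(t)\m v,
\qquad
2|\m x^\hh\m A^\hh\bDe\m v|\le\|\m A\m x\|^2/t+t\,\m v^\hh\m E\m v .
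\]
Consequently
\begin{equation}\label{eq:align}
2\,\mathrm{Re}[\m x^\hh\m H\m v]\ge\m x^\hh\m R\m x+\m v^\hh\bPhi(t)\m v .
\end{equation}
By continuity, \eqref{eq:align} also holds at $t=0$. For a unit vector $\m v\in\cV_t$ it gives
\[
2\|\m H^\hh\m x\|\ge\m x^\hh\m R\m x+\phi(t)>0 .
\]
Hence $\m H^\hh\m x\ne\m 0$, and in particular $\m X(t)$ is injective on $\cV_t$. The arithmetic--geometric mean inequality gives $\|\m H^\hh\m x\|^2\ge\phi(t)\,\m x^\hh\m R\m x$. Thus $g(\cS_t)\ge\phi(t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:inertia}]
For $\mu>0$, completing the square gives
\[
\min_{\m z}\ \|\m y+\m B^\hh\m z\|^2+\mu\|\m z\|^2=\m y^\hh(\m I+\m E/\mu)^{-1}\m y .
\]
Taking $\m y=\m C^\hh\m w$ and $\mu=\gamma/t$ yields \eqref{eq:schur}. The $\m z$-block of $F_\gamma+\mu Q$ is positive definite of order $L$, and its Schur complement is $\gamma\m P_{\gamma,t}$. So $F_\gamma+\mu Q$ has the nullity of $\m P_{\gamma,t}$ and $L$ more positive eigenvalues.

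Next put $\m Y=(\m R+\m G/t)^{-1/2}\m C(\gamma\m I+t\m E)^{-1/2}$. Then $\m P_{\gamma,t}$ is congruent to $\m Y\m Y^\hh-\m I$, and $\bPhi(t)-\gamma\m I$ is congruent to $\m Y^\hh\m Y-\m I$. In both matrices, the positive eigenvalues correspond to the singular values of $\m Y$ above one, and the zero eigenvalues to those equal to one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sub}]
We use the Li--Sze description of the rank-$d$ numerical range \cite[Thm.~2.2]{ls}, evaluated at the origin.
\begin{quote}
Let $\m M_1,\m M_2$ be Hermitian of order $m\ge d$. There is $\m V\in\CC^{m\times d}$ with $\m V^\hh\m V=\m I$ and $\m V^\hh\m M_1\m V=\m V^\hh\m M_2\m V=\m 0$ if and only if $\eig_d(\alpha\m M_1+\beta\m M_2)\ge0$ for all real $\alpha,\beta$.
\end{quote}
Take
\[
\m M_1=\Blk(-\m F_1,-\m I_d,\m 0_d),\qquad\m M_2=\Blk(-\m F_2,\m 0_d,-\m I_d).
\]
If $\alpha,\beta>0$, the first block of $\alpha\m M_1+\beta\m M_2$ has at least $d$ nonnegative eigenvalues by hypothesis. If $\alpha\le0$ the second block has $d$ of them, and if $\beta\le0$ the third block does. So $\m V$ exists. Its three row blocks $\m V_0,\m V_1,\m V_2$ satisfy
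\[
\m V_0^\hh\m F_1\m V_0=-\m V_1^\hh\m V_1,\qquad\m V_0^\hh\m F_2\m V_0=-\m V_2^\hh\m V_2 .
\]
If $\m V_0\m u=\m 0$, these identities give $\m V_1\m u=\m V_2\m u=\m 0$, and so $\m u=\m 0$. The range of $\m V_0$ therefore has dimension $d$, and both forms are nonpositive on it.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:eq}}\label{app:eq}

\begin{IEEEproof}
Lemma \ref{lem:align}, the bound $g\ge0$, and the max--min inequality give
\[
\gs\le\sup_{\cS}g(\cS)\le\inf_{\m H\in\cU}s(\m H).
\]
It remains to find $\m H\in\cU$ with $s(\m H)\le\gs$. We may assume $\gs<\infty$.

Fix $\mu>0$. For $\gamma>\gs$ we have $\phi(\gamma/\mu)<\gamma$, so $n_+(F_\gamma+\mu Q)\le L+K-1$ by \eqref{eq:inertia}. This form has order $N+L$, so it has at least $N-K+1$ nonpositive eigenvalues. By continuity of eigenvalues the same is true at $\gamma=\gs$. Lemma \ref{lem:sub} gives a subspace $\mathcal L\subset\CC^N\times\CC^L$ of dimension $N-K+1$ on which $F_{\gs}\le0$ and $Q\le0$.

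On $\mathcal L$ we have $\|\m z\|\le\|\m A\m w\|$. The projection $(\m w,\m z)\mapsto\m w$ is therefore injective on $\mathcal L$, and its image $\mathcal T$ has dimension $N-K+1$. For the same reason, $\m A\m w\mapsto\m z$ is a well-defined linear contraction on $\m A\mathcal T$. Extend it by zero on the orthogonal complement to a contraction $\bTh$, and put $\m H=\m C+\m A^\hh\bTh^\hh\m B\in\cU$. The inequality $F_{\gs}\le0$ becomes
\begin{equation}\label{eq:bad}
\|\m H^\hh\m w\|^2\le\gs\,\m w^\hh\m R\m w\qquad\text{for all }\m w\in\mathcal T .
\end{equation}
Every $K$-dimensional $\cS$ contains a nonzero $\m w\in\mathcal T$. Its SINR is at most $\gs$; if $\m R\m w=\m 0$, it is $0/0=0$. Hence $s(\m H)\le\gs$, which proves \eqref{eq:main}.

Finally, for solutions $\cS^\star$ and $\m H^\star$ we have $\gs=g(\cS^\star)\le\SINR(\cS^\star,\m H^\star)\le s(\m H^\star)=\gs$.
\end{IEEEproof}

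\section{Proof of Corollary \ref{cor:icmr}}\label{app:icmr}

\begin{IEEEproof}
The definitions give $\m A\m R\m A^\hh=\m I$ and $\m A\m R\m C=\m 0$. The matrices satisfying the equality in \eqref{eq:rec} are those of the form $\m H=\m C+\m A^\hh\bDe$. For them,
\[
\m H^\hh\m R\m H=\m C^\hh\m R\m C+\bDe^\hh\bDe .
\]
The matrix $\m C_0$ corresponds to $\bDe=\bm\Gamma$. So the inequality in \eqref{eq:rec} is $\bDe^\hh\bDe\preceq\m E$.

The square matrix $[\m C_0,\m R\m U]$ is invertible, because $\m U^\hh\m C_0=\m 0$ and $\m U^\hh\m R\m U\succ\m 0$. We also have $\m C_0^\hh\m G=\m 0$, $\m U^\hh\m R\m G=\m U^\hh$, and $\m U^\hh\m R\m C=\m 0$. The equation $(\m R+\m G/t)\m X=\m C$ is therefore equivalent to
\[
\m C_0^\hh\m R\m X=\m C_0^\hh\m C_0,\qquad\m U^\hh(\m I+t\m R^2)\m X=\m 0 .
\]
The matrix $\m Z\bm\Psi$ satisfies both equations. Next, $\m C=\m C_0-\m G\m R\m C_0$ and $\m G\m X=t(\m C-\m R\m X)$ give
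\[
\m C^\hh\m X=\m C_0^\hh(\m I+t\m R^2)\m X-t\,\m C_0^\hh\m R\m C
=\m C_0^\hh\m C_0\bm\Psi-t(\m C_0^\hh\m R\m C_0-\m E).
\]
This is the formula for $\bPhi$. Differentiating it with $(\m C_0^\hh\m R\m Z)'=-\m Z^\hh\m R^3\m Z$ gives the formula for $\bPhi'$.

If $\m R$ is Toeplitz, then $\m I+t\m R^2=(\m I+j\sqrt t\,\m R)(\m I-j\sqrt t\,\m R)$ is a product of two nonsingular Toeplitz matrices. Any nonsingular Toeplitz system of order $N$ can be solved in $\mathcal O(N\log^2N)$ arithmetic operations \cite{bgy}, and $2L$ such solves give $\m Z$. The rest consists of $\mathcal O(L)$ Toeplitz products by the fast Fourier transform and $\mathcal O(NL^2)$ dense operations.
\end{IEEEproof}

\section{Proofs of Lemma \ref{lem:cert} and Theorem \ref{thm:cf}}\label{app:cf}

We use the S-lemma \cite{pt} in the following form. If $F$ and $Q$ are real quadratic forms, $Q$ takes a negative value, and $Q\le0$ implies $F\ge0$, then $F+\mu Q\ge0$ everywhere for some $\mu\ge0$. It applies to Hermitian forms by separating real and imaginary parts.

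\begin{IEEEproof}[Proof of Lemma \ref{lem:cert}]
For nonzero $\m w\in\ker\m A$ we have $\m H^\hh\m w=\m C^\hh\m w$ for all $\m H\in\cU$, and $\m w^\hh\m R\m w>0$ by \eqref{eq:ass}. So a beamspace $\cS\subset\ker\m A$ has $g(\cS)\ge\gamma$ if and only if $t=0$ certifies it.

Suppose $t>0$ certifies $\cS$, and put $\mu=\gamma/t$. Take a nonzero $\m w\in\cS$, a contraction $\bTh$ with its matrix $\m H$, and $\m z=\bTh\m A\m w$. By \eqref{eq:schur}, at the point $(\m w,\m z)$,
\begin{equation}\label{eq:chain}
\|\m H^\hh\m w\|^2-\gamma\,\m w^\hh\m R\m w=F_\gamma\ge F_\gamma+\mu Q\ge\gamma\,\m w^\hh\m P_{\gamma,t}\m w\ge0 .
\end{equation}
It remains to exclude $\m H^\hh\m w=\m 0$. In that event \eqref{eq:chain} holds with equality throughout. Then $\m R\m w=\m 0$, $Q=0$, and $\m z$ is the minimizer in \eqref{eq:schur}. Stationarity reads $\m B\m H^\hh\m w+\mu\m z=\m 0$, so $\m z=\m 0$ and $\m A\m w=\m 0$. This contradicts \eqref{eq:ass}. Hence $g(\cS)\ge\gamma$.

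Conversely, let $\gamma\le g(\cS)<\infty$ and $\cS\not\subset\ker\m A$. On $\cS\times\CC^L$ the form $Q$ takes a negative value, and $Q\le0$ implies $F_\gamma\ge0$. So $F_\gamma+\mu Q\ge0$ there for some $\mu\ge0$. If $\mu=0$, the choice $\m z=-\m B^{-1}\m C^\hh\m w$ shows that $\cS\subset\ker\m R$. Then $g(\cS)\in\{0,\infty\}$, a contradiction. Thus $\mu>0$, and $t=\gamma/\mu$ certifies $\cS$ by \eqref{eq:schur}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cf}]
\emph{Step 1: the threshold $\tau_0$.} By \eqref{eq:diag},
\begin{equation}\label{eq:sandwich}
t(\m D_0-\m E)\preceq\bPhi(t)\preceq t(\m D_0-\m E)+\m D_+ .
\end{equation}
Hence $\phi(t)-t\eig_K(\m D_0-\m E)$ lies in $[0,\|\m D_+\|]$. By Sylvester's law of inertia, $\eig_K(\m D_0-\m E)$ has the sign of $\tau_0-\varepsilon^2$. So $\gs=\infty$ exactly when $\varepsilon^2<\tau_0$. If $\varepsilon^2>\tau_0$, then $\phi(t)\to-\infty$, and $\phi$ has a maximizer in $[0,\infty)$.

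In case (i), take a nonzero $\m v\in\cV$ and put $\m x=\m X_\infty\m v$. Then $\m R\m x=\m 0$ and $\m x^\hh\m C\m v=\|\m A\m x\|^2=\m v^\hh\m D_0\m v$. For every $\m H\in\cU$,
\[
2\,\mathrm{Re}[\m x^\hh\m H\m v]\ge2\m x^\hh\m C\m v-\|\m A\m x\|^2-\m v^\hh\m E\m v=\m v^\hh(\m D_0-\m E)\m v>0 .
\]
So $\m X_\infty\cV$ has dimension $K$ and infinite worst-case SINR.

\emph{Step 2: the threshold $\tau$.} We claim that $\gs>0$ exactly when $\varepsilon^2<\tau$. If $\rho\ge K$, then $\phi(0)>0$ and the claim holds. Let $\rho<K$. By \eqref{eq:diag},
\[
\bPhi(t)\preceq\bPhi(0)+t(\m D_r-\m E),
\]
and the two sides differ by $\mathcal O(t^2)$ as $t\to0$.

Suppose $\bPhi(t)$ is positive definite on a $K$-dimensional subspace for some $t>0$. That subspace meets $\ker\bPhi(0)$ in dimension at least $K-\rho$, and $\m D_r-\m E$ is positive definite on the intersection. Hence $\varepsilon^2<\tau$.

Conversely, suppose $\varepsilon^2<\tau$. Then $\m D_r-\m E$ is positive definite on some $\cV'\subset\ker\bPhi(0)$ of dimension $K-\rho$. Consider
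\[
\bPhi(t)/t=\bPhi(0)/t+\m D_r-\m E+\mathcal O(t)
\]
on the $K$-dimensional space $\cV'\oplus\mathrm{range}\,\bPhi(0)$. As $t\to0$, the first diagonal block has a positive definite limit, the smallest eigenvalue of the second tends to infinity, and the off-diagonal block stays bounded. The form is therefore positive definite for small $t$, and $\phi(t)>0$.

Steps 1 and 2 hold for every $\varepsilon>0$, so $\tau_0\le\tau$ and the four cases partition the possibilities. In case (iv), \eqref{eq:bad} gives an $\m H\in\cU$ with $\dim\ker\m H^\hh\ge N-K+1$.

\emph{Step 3: all solutions.} Let $0<\gs<\infty$. For every $t\ge0$, the restriction of $\m P_{\gs,t}$ to $\cW_t$ has the same $n_+$ and the same nullity as $\bPhi(t)-\gs\m I$. For $t>0$ this is Lemma \ref{lem:inertia}. For $t=0$, the last paragraph of its proof applies with $\m Y$ equal to the last $N-r$ rows of $\m T^\hh\m C/\sqrt{\gs}$.

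It follows that $t$ certifies some beamspace at level $\gs$ exactly when $\phi(t)\ge\gs$, that is, when $t$ maximizes $\phi$. By Theorem \ref{thm:eq} and Lemma \ref{lem:cert}, the optimal beamspaces are exactly the certified ones. Together with Lemma \ref{lem:align}, this proves every assertion except uniqueness.

\emph{Step 4: uniqueness.} We first show that two maximizers $t_1<t_2$ cannot certify the same $\cS$. Suppose they do. Since $g(\cS)>0$ and $\m C\in\cU$, we have $\m y=\m C^\hh\m w\ne\m 0$ for every nonzero $\m w\in\cS$. In an orthonormal eigenbasis of $\m E$, with eigenvalues $e_i>0$,
\[
\m w^\hh\m P_{\gs,1/k}\m w=\sum_i\frac{k|y_i|^2}{\gs k+e_i}-\m w^\hh\m R\m w-k\|\m A\m w\|^2 .
\]
This is strictly concave in $k>0$. If $t_1>0$, it is therefore positive at $k=(1/t_1+1/t_2)/2$. If $t_1=0$, then $\m A\m w=\m 0$ and $\m w^\hh\m P_{\gs,0}\m w>\m w^\hh\m P_{\gs,t_2}\m w\ge0$. In both cases some $\m P_{\gs,t}$ is positive definite on $\cS\subset\cW_t$. This gives $\phi(t)>\gs$, a contradiction.

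Every maximizer certifies some beamspace, so uniqueness requires a single maximizer $t^\star$. Let $p$ and $q$ be the numbers of positive and zero eigenvalues of $\m P_{\gs,t^\star}$ on $\cW_{t^\star}$. Then $p<K\le p+q$. We count the $K$-dimensional subspaces of $\cW_{t^\star}$ on which this form is nonnegative. If $\dim\cW_{t^\star}=K$, there is exactly one. Otherwise there are three possibilities.
\begin{itemize}
\item If $p+q>K$, the span of the eigenvectors with nonnegative eigenvalues contains infinitely many.
\item If $p+q=K$ and $p>0$, the form has a negative eigenvalue. Tilting an eigenvector with a positive eigenvalue slightly toward one with a negative eigenvalue gives infinitely many.
\item If $p=0$ and $q=K$, the form is negative semidefinite, and its kernel is the only one.
\end{itemize}
By Step 3, the last possibility says that $\gs$ is the largest eigenvalue of $\bPhi(t^\star)$ and has multiplicity $K$.
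\end{IEEEproof}

\section{Proof of Proposition \ref{prop:cost}}\label{app:cost}

\begin{IEEEproof}
The transform and the thresholds require a fixed number of factorizations of order at most $N$.

(a) Each function $t\mapsto\m v^\hh\bPhi(t)\m v$ is concave by \eqref{eq:diag}. For $K=L$, $\phi$ is their minimum over unit vectors. So $\phi$ is concave, and the derivative of a function attaining the minimum is a supergradient. Forming and diagonalizing $\bPhi(t)$ costs $\mathcal O(NL^2)$.

(b) Let $\m Y$ and $\m Q$ be Hermitian of order $n$, with $\m Y$ nonsingular. We compute the signatures of all nonsingular matrices $\m Y+\sigma\m Q$, $\sigma\in\mathbb R$. Put $\m Z=\m Y^{-1}\m Q$, and let $\mathcal E_\zeta$ be its generalized eigenspace for the eigenvalue $\zeta$. Since $\m Y\m Z=\m Z^\hh\m Y$, the spaces $\mathcal E_\zeta$ and $\mathcal E_\eta$ are $\m Y$-orthogonal unless $\eta=\bar\zeta$ \cite{glr}. So the form $\m Y+\sigma\m Q=\m Y(\m I+\sigma\m Z)$ splits into one block for each real $\zeta$ and one block for all the nonreal eigenvalues together.

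The nonreal block is nonsingular for every real $\sigma$, so its signature is constant. For real $\zeta$ with $1+\sigma\zeta\ne0$, the forms
\[
\m Y\big[(1+\sigma\zeta)\m I+\theta\sigma(\m Z-\zeta\m I)\big],\qquad0\le\theta\le1,
\]
are Hermitian and nonsingular on $\mathcal E_\zeta$, because $\m Z-\zeta\m I$ is nilpotent there. They all have the same signature. Therefore
\begin{equation}\label{eq:sig}
\sig(\m Y+\sigma\m Q)=\sig\m Y-2\sum_{\zeta\in\mathbb R:\ 1+\sigma\zeta<0}\sig\big(\m Y|_{\mathcal E_\zeta}\big)
\end{equation}
whenever $\m Y+\sigma\m Q$ is nonsingular. A Schur decomposition followed by block diagonalization gives bases of the $\mathcal E_\zeta$, and hence every term of \eqref{eq:sig}, in $\mathcal O(n^3)$ operations. This determines $n_+$ on each of the at most $n+1$ open intervals cut out by the points $-1/\zeta$.

Apply this to the matrices of $F_\gamma+\gamma Q$ and $Q$, with $\sigma=\gamma/t-\gamma$ and $n=N+L\le2N$. The first matrix is nonsingular by Lemma \ref{lem:inertia}, since $\gamma$ is not an eigenvalue of $\bPhi(1)$. By \eqref{eq:inertia}, $\phi(t)>\gamma$ exactly when $n_+\ge L+K$. The set of such $t$ is open, so it suffices to inspect the open intervals that meet $\sigma>-\gamma$.

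In cases (ii) and (iii), \eqref{eq:sandwich} gives $\gs\in[0,\|\m D_+\|]$. Shrink this bracket to length at most $\delta$, choosing each trial level in the middle third and outside the spectrum of $\bPhi(1)$. Lemma \ref{lem:align} converts the last successful test into the required beamspace. If no test succeeds, then $\gs\le\delta$ and any beamspace suffices.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:joint}}\label{app:joint}

\begin{IEEEproof}
We show that the two outer quantities in \eqref{eq:joint} are at least $\gamma$ when $\gamma$ is admissible, and at most $\gamma$ when $\gamma>0$ is not. For every random $\bTh$ allowed in $\mathcal C$, which includes every fixed contraction,
\begin{equation}\label{eq:exp}
\mathbb E\,\tilde F_\gamma(\m w,\bTh\m A\m w)=\m w^\hh(\m R_s-\gamma\m R_{i+n})\m w,\qquad
\mathbb E\,Q(\m w,\bTh\m A\m w)\le0 .
\end{equation}

\emph{Admissible levels.} Under \eqref{eq:adm}, the $\m z$-block of $\tilde F_\gamma+\mu Q$ is positive definite. Its Schur complement therefore has at least $K$ positive eigenvalues. On the beamspace $\cS$ in the statement, $\tilde F_\gamma+\mu Q\ge0$ for all $\m z$. By \eqref{eq:exp}, $\m R_s-\gamma\m R_{i+n}$ is positive semidefinite on $\cS$ for every pair in $\mathcal C$. Both quantities are thus at least $\gamma$.

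\emph{Inadmissible levels, left side.} Suppose some $\cS$ has worst-case SINR greater than $\gamma$. Then $\tilde F_\gamma>0$ at every nonzero point of $\cS\times\CC^\ell$ with $Q\le0$. By compactness of the unit sphere, the same implication holds for the forms $\tilde F_\gamma-\eta\|\cdot\|^2$ and $Q-\eta\|\cdot\|^2$ when $\eta>0$ is small. The second form is negative at $(\m w,\m 0)$ for $\m w\ne\m 0$. The S-lemma now gives $\mu\ge0$ such that $\tilde F_\gamma+\mu Q$ is positive definite on $\cS\times\CC^\ell$. Increasing $\mu$ slightly, we may take $\mu>0$. Then $\mu>-\nu_\gamma$ and $n_+\ge\ell+K$, so $\gamma$ is admissible.

\emph{Inadmissible levels, right side.} Let $\gamma>0$ be inadmissible. Introduce $\m z'\in\CC^N$ and the forms
\[
F'=\tilde F_\gamma+\nu_\gamma\|\m z'\|^2,\qquad Q'=Q+\|\m z'\|^2 .
\]
For every $\mu>0$, the form $F'+\mu Q'$ has at least $N-K+1$ nonpositive eigenvalues. If $\mu>-\nu_\gamma$, the $(\m w,\m z)$-block supplies them, because \eqref{eq:adm} fails. Otherwise the $\m z'$-block supplies $N$ of them.

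Apply Lemma \ref{lem:sub} and construct the contraction $\m A\m w\mapsto(\m z,\m z')$ as in Appendix \ref{app:eq}. We obtain a subspace $\mathcal T\subset\CC^N$ of dimension $N-K+1$ and matrices $\bTh_0,\bTh_1$ such that $\bTh_0^\hh\bTh_0+\bTh_1^\hh\bTh_1\preceq\m I$ and
\begin{equation}\label{eq:last}
\tilde F_\gamma(\m w,\bTh_0\m A\m w)+\nu_\gamma\|\bTh_1\m A\m w\|^2\le0\qquad\text{for all }\m w\in\mathcal T .
\end{equation}
Let $\m e$ be a unit eigenvector of $\m B\m B^\hh-\gamma\m B_i\m B_i^\hh$ for $\nu_\gamma$. Let $\bm\xi\in\CC^N$ be random with zero mean and identity covariance, and put $\bTh=\bTh_0+\m e\bm\xi^\hh\bTh_1$. Then $\mathbb E[\bTh^\hh\bTh]=\bTh_0^\hh\bTh_0+\bTh_1^\hh\bTh_1\preceq\m I$, and $\mathbb E\,\tilde F_\gamma(\m w,\bTh\m A\m w)$ equals the left side of \eqref{eq:last}. By \eqref{eq:exp}, $\m R_s-\gamma\m R_{i+n}$ is negative semidefinite on $\mathcal T$. The Courant--Fischer theorem shows that the right side of \eqref{eq:joint} is at most $\gamma$.
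\end{IEEEproof}

\end{document}
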